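# The cost of detecting Zeno behaviours is exponential only in the critical clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbreteau and Srivathsan proved that deciding whether a timed automaton has a non-Zeno run, or a Zeno run, is NP-complete even when its LU-extrapolated zone graph is supplied. We determine the cost of both problems for diagonal-free automata. We single out a syntactic class of *critical* clocks. Apart from a polynomial preprocessing of the automaton, both problems take time $O(2^k|X|^3|G|)$, where $G$ is the given graph, $X$ is the set of clocks and $k$ is the largest number of critical clocks at a state. The algorithms allow Büchi conditions, state-dependent bounds and all abstractions up to the non-convex $\mathfrak a_{LU}$. Under the Strong Exponential Time Hypothesis, the base $2$ is optimal for both LU-extrapolations and for $\mathfrak a_{LU}$. For Zeno runs, lowering it is equivalent to lowering the base for satisfiability of nondeterministic branching programs. For these three abstractions with global bounds, we also classify every restriction on the pairs $(L(x),U(x))$ as polynomial or NP-complete.

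## Introduction

A timed automaton [2] controls its transitions with real-valued clocks. Some of its infinite runs may take only a finite amount of time. These runs are called *Zeno*, and no physical system can perform them. A counterexample to a liveness property should therefore be non-Zeno, while a Zeno run often points to a modelling error.

Tools analyse an automaton through a finite *abstract zone graph*. The standard abstractions use the largest constants $L(x)$ and $U(x)$ that bound each clock $x$ from below and from above [4]. Herbreteau and Srivathsan [10] discovered that these abstractions discard information about the divergence of time: given an automaton and its LU-extrapolated graph, the existence of a non-Zeno run and the existence of a Zeno run are both NP-complete. They regained polynomial time by enlarging some bounds and building a new graph.

This leaves the actual cost of the two problems undetermined. Enlarging the bounds of $k$ clocks can multiply the number of nodes by $k!$. Working on the original graph, the constructions of [10] enumerate subsets of all zero-checked clocks, or of all clocks. In the other direction, the reductions of [10] spend two clocks per Boolean variable, so they do not exclude a running time of $2^{k/2}$ times a polynomial. Non-convex abstractions are left there as future work.

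In this paper we close these gaps for diagonal-free automata. A clock is *critical* if it is tested in a way that matters for divergence while its opposite bound is too small. We solve both problems on the given graph with an overhead of $2^k|X|^3$, where $k$ counts only the critical clocks at a single state. This holds for state-dependent bounds and for the non-convex abstraction $\mathfrak a_{LU}$. The key observation is that the order of resets along one arbitrary path to a node tells us enough about the non-critical clocks on all paths to that node.

We then give reductions that spend one clock per variable. They show that the base $2$ is optimal for the two extrapolations and for $\mathfrak a_{LU}$, unless the Strong Exponential Time Hypothesis (SETH) fails. For global bounds, the algorithms and reductions together give a complete classification by the permitted values of $(L(x),U(x))$. It contains a class of automata on which Zenoness is polynomial with the extrapolations and NP-complete with $\mathfrak a_{LU}$. Lastly, we prove without any hypothesis that a Büchi or Streett automaton recognising the paths with a Zeno, or a non-Zeno, instance may need $2^k/(k+1)$ states when the zone graph has one node.

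### Related work

The closest work is [10]. Our reductions develop its encodings of 3SAT, and our algorithms build on its slow zone graph and on the guessing zone graph of Herbreteau, Srivathsan and Walukiewicz [12]. The idea that ordered clocks leave few sets to guess comes from [12]. The order of resets that we maintain is a latest appearance record [9]. Branching programs were proposed as a basis for fine-grained lower bounds in [1], and our treatment of negation in Section 2 is Berkowitz's device for slice functions [5].

The three LU-abstractions are due to Behrmann et al. [4], and state-dependent bounds come from [3]. The abstraction $\mathfrak a_{LU}$ was made effective in [13], where it is shown to be the coarsest one that depends only on the bounds. Soundness of zone graphs for infinite runs is studied in [15, 16]. Liveness is PSPACE-complete when only a graph pruned by subsumption is given [11]. That input differs from ours, since such a graph may have spurious cycles. See [6] for a survey.

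### Organization of the paper

Section 1 fixes the definitions and states the main theorem. Sections 2 and 3 give the lower and upper bounds for non-Zenoness, and Section 4 gives both for Zenoness. Section 5 derives the classification and compares abstractions. Section 6 proves the unconditional bound.

## 1. Zeno-related problems and critical clocks

### 1.1 Timed automata

Let $X$ be a finite nonempty set of clocks. A *valuation* is a map $v:X\to\mathbb R_{\ge0}$. We write $v+\delta$ for the result of a delay $\delta$, and $[R]v$ for the result of setting the clocks of $R$ to $0$. A *guard* is a conjunction of *atoms* $x<c$, $x\le c$, $x>c$, $x\ge c$ with $c\in\mathbb N$. An equality stands for two atoms.

A *timed automaton* is a tuple $\mathcal A=(Q,q_0,X,T,Acc)$ with $Acc\subseteq Q$ and finitely many transitions $t=(q,g,R,q')$. We put $\mathrm{Res}(t)=R$, and say that $t$

- *bounds* $x$ if $g$ has an atom $x<c$ or $x\le c$;
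- *zero-checks* $x$, written $x\in\mathrm{Zero}(t)$, if $g$ has the atom $x\le0$;
- *lifts* $x$, written $x\in\mathrm{Lift}(t)$, if $g$ has an atom $x>c$ or $x\ge c$ with $c\ge1$.

A *run* is a sequence
$$(q_0,v_0)\xrightarrow{\delta_0,t_0}(q_1,v_1)\xrightarrow{\delta_1,t_1}\cdots$$
in which $v_0=\mathbf 0$, $t_i$ leads from $q_i$ to $q_{i+1}$, the valuation $\hat v_i=v_i+\delta_i$ satisfies the guard of $t_i$, and $v_{i+1}=[\mathrm{Res}(t_i)]\hat v_i$. It is an *instance* of the sequence $t_0t_1\cdots$. An infinite run is *Zeno* if $\sum_i\delta_i<\infty$ and *non-Zeno* otherwise. It is *accepting* if it visits $Acc$ infinitely often.

### 1.2 Bounds and abstractions

*Bounds* for $\mathcal A$ are maps $L_q,U_q:X\to\mathbb N\cup\{-\infty\}$, for $q\in Q$, such that every transition $(q,g,R,q')$ satisfies:

- $c\le L_q(x)$ for each atom $x>c$ or $x\ge c$ of $g$;
- $c\le U_q(x)$ for each atom $x<c$ or $x\le c$ of $g$;
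- $L_{q'}(x)\le L_q(x)$ and $U_{q'}(x)\le U_q(x)$ for each $x\notin R$.

The *global bounds* $L,U$ are the least bounds that do not depend on the state.

The LU-preorder of [4] is defined by $v\preccurlyeq_q v'$ if, for every clock $x$,
$$v'(x)<v(x)\Rightarrow v'(x)>L_q(x)\qquad\text{and}\qquad v'(x)>v(x)\Rightarrow v(x)>U_q(x).$$
Let ${\downarrow_q}V$ be the downward closure of a set $V$ for this preorder. An *LU-abstraction* $\mathfrak a$ is a family of maps $\mathfrak a_q$ with $V\subseteq\mathfrak a_q(V)\subseteq{\downarrow_q}V$. The coarsest one, $V\mapsto{\downarrow_q}V$, is denoted $\mathfrak a_{LU}$. Its values need not be convex.

A *zone* is a set of valuations given by constraints $x_i-x_j\prec_{ij}c_{ij}$ for $i\ne j$, where $c_{ij}\in\mathbb Z\cup\{\infty\}$, $\prec_{ij}$ is $<$ or $\le$, and $x_0$ stands for $0$. The tightest such constraints form its canonical matrix. Put $L_q(x_0)=U_q(x_0)=0$. The two *extrapolations* rewrite each entry $(c_{ij},\prec_{ij})$ of this matrix by the first rule that applies, and keep the entry if no rule does.

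- $\mathsf{Extra}_{LU}$ writes $(\infty,<)$ if $c_{ij}>L_q(x_i)$. It writes $(-U_q(x_j),<)$ if $-c_{ij}>U_q(x_j)$.
- $\mathsf{Extra}^+_{LU}$ writes $(\infty,<)$ if $c_{ij}>L_q(x_i)$ or $-c_{0i}>L_q(x_i)$. If $-c_{0j}>U_q(x_j)$, it writes $(\infty,<)$ for $i\neq0$ and $(-U_q(x_j),<)$ for $i=0$.

Behrmann et al. [4] proved that every zone satisfies
$$Z\subseteq\mathsf{Extra}_{LU}(Z)\subseteq\mathsf{Extra}^+_{LU}(Z)\subseteq\mathfrak a_{LU}(Z).\tag{1}$$
We call these three LU-abstractions *standard*.

### 1.3 Abstract zone graphs

For $t=(q,g,R,q')$ let $\mathrm{Post}_t(V)=\{[R]v+\delta: v\in V,\ v\models g,\ \delta\ge0\}$. For a finite sequence $\pi$ of consecutive transitions from $q_0$, define the zone $Z_\pi$ by $Z_\epsilon=\{\mathbf 0+\delta:\delta\ge0\}$ and $Z_{\pi t}=\mathrm{Post}_t(Z_\pi)$.

The *abstract zone graph* $G=ZG^{\mathfrak a}(\mathcal A)$ consists of the nodes reachable from $(q_0,\mathfrak a_{q_0}(Z_\epsilon))$ by the edges
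$$(q,V)\xrightarrow{t}(q',\mathfrak a_{q'}(\mathrm{Post}_t(V))),\qquad\text{where }\mathrm{Post}_t(V)\neq\emptyset.$$
A node is accepting if its state is. We only consider finite graphs, and $|G|$ is the number of nodes and edges. The following facts are well known (cf. [4, 15, 16]).

**Lemma 1.1.** *A finite or infinite sequence of transitions labels a path from the initial node of $G$ iff it has an instance. If $\pi$ leads to $(q,V)$, then $Z_\pi\subseteq V\subseteq{\downarrow_q}Z_\pi$.*

*Proof.* Let $t=(q,g,R,q')$, $v\preccurlyeq_qv'$ and $v\models g$. The first two conditions on bounds give $v'\models g$, and the third gives $[R]v+\delta\preccurlyeq_{q'}[R]v'+\delta$. Thus $\mathrm{Post}_t({\downarrow_q}V)\subseteq{\downarrow_{q'}}\mathrm{Post}_t(V)$ for every set $V$. The claims about finite sequences follow by induction.

If all prefixes of an infinite sequence have instances, then by König's lemma the sequence labels an infinite path in the region graph. Every such path has an instance [2], [12, Lemma 3 of the extended version]. ∎

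### 1.4 Zeno and non-Zeno instances

Fix an infinite sequence $\sigma=t_0t_1\cdots$. A clock is *recurrent* if it is reset infinitely often. A position $i$ is *clear* if, whenever $j\ge i$ and $x\in\mathrm{Zero}(t_j)$, the clock $x$ is reset at a position in $[i,j)$. The next lemma isolates arguments of [10, 12] in a form that does not mention zones.

**Lemma 1.2.** *Suppose that $\sigma$ has an instance.*

1. *It has a non-Zeno instance iff it has infinitely many clear positions and every clock bounded infinitely often is recurrent.*
2. *It has a Zeno instance iff no recurrent clock is lifted infinitely often.*

*Proof.* (1) In a non-Zeno run, the infinitely many positions with $\delta_i>0$ are clear, and non-recurrent clocks tend to infinity. So the conditions are necessary.

Conversely, assume the conditions and take an instance, which we may suppose to be Zeno. Choose $i_0$ such that $\sum_{i\ge i_0}\delta_i<1/2$ and only recurrent clocks are bounded from $i_0$ on. Choose clear positions $i_1<i_2<\cdots$ beyond $i_0$ such that each interval $[i_h,i_{h+1})$, $h\ge0$, resets all recurrent clocks. Add $1/2$ to $\delta_{i_h}$ for every $h\ge1$. Time now diverges.

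Clock values do not decrease under this change, so lower-bound atoms still hold. Consider an upper-bound atom on $x$ at a position $j\ge i_1$. The last reset of $x$ before $j$ is at some $r\ge i_0$, so the old value of $x$ is below $1/2$. The interval $(r,j]$ contains at most one $i_h$, so the new value is below $1$. This settles atoms with $c\ge1$. For the atom $x\le0$, the interval $(r,j]$ contains no clear position, so the value is unchanged. The atom $x<0$ cannot occur.

(2) In a Zeno run, recurrent clocks eventually stay below $1$. So the condition is necessary.

Conversely, choose $m$ such that no clock is both reset and lifted from $m$ on. Choose $m'$ such that every transition occurring from $m$ on occurs in $[m,m')$. In any instance, replace $\delta_i$ by $\min(\delta_i,2^{-i})$ for $i\ge m'$. Clock values do not increase and positive values stay positive, so only lifting atoms need checking. Such an atom at a position $j\ge m'$ already held at a position in $[m,m')$, and its clock has not been reset since. ∎

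### 1.5 The problems and the main theorem

The input consists of $\mathcal A$, its bounds and the labelled graph $G=ZG^{\mathfrak a}(\mathcal A)$, with the matrices of the zones if $\mathfrak a$ is an extrapolation. As in [10], we take it as given that $G$ is this graph.

> $\mathsf{NZP}^{\mathfrak a}$: does $\mathcal A$ have an accepting non-Zeno run?
>
> $\mathsf{ZP}^{\mathfrak a}$: does $\mathcal A$ have an accepting Zeno run?

The problems of [10] are the case of global bounds and $Acc=Q$.

For $\mathsf{NZP}$, a clock $x$ is *watched* at $q$ if $\mathcal A$ has a path from $q$ whose last transition zero-checks $x$ and whose earlier transitions do not reset $x$. For $\mathsf{ZP}$, replace "zero-checks" by "lifts". We write $W(q)$ for the set of watched clocks, the problem being clear from the context. For every transition $t$ from $q$ to $q'$,
$$W(q')\setminus\mathrm{Res}(t)\subseteq W(q).\tag{2}$$
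A watched clock has $U_q(x)\ge0$ in the case of $\mathsf{NZP}$, and $L_q(x)\ge1$ in the case of $\mathsf{ZP}$.

**Definition 1.3 (Critical clocks).** A clock $x\in W(q)$ is *critical* at $q$:

- for $\mathsf{NZP}$, if $L_q(x)=-\infty$;
- for $\mathsf{ZP}$ with one of the two extrapolations, if $U_q(x)=-\infty$;
- for $\mathsf{ZP}$ with any other LU-abstraction, if $U_q(x)\le0$.

Let $K(q)$ be the set of these clocks, and let $k=\max_q|K(q)|$.

One backward search per clock computes all the sets $W(q)$ and $K(q)$ in time $O(|X||\mathcal A|)$.

SETH [14] asserts that for every $\varepsilon>0$ there is a $d$ such that satisfiability of $d$-CNF formulas with $n$ variables cannot be decided in time $O((2-\varepsilon)^n)$. Throughout, $0<\varepsilon<1$.

**Theorem 1.4.** *The following hold for each of $\mathsf{NZP}^{\mathfrak a}$ and $\mathsf{ZP}^{\mathfrak a}$.*

1. *For every LU-abstraction and all bounds, the problem is in NP and can be solved in time $O(|X||\mathcal A|+2^k|X|^3|G|)$.*
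2. *For each standard abstraction, already with global bounds and $Acc=Q$, the problem is NP-hard. Unless SETH fails, there is no $\varepsilon$ for which it can be solved in time $(2-\varepsilon)^k(|\mathcal A|+|G|)^{O(1)}$.*

The proof is completed in Section 4.4.

## 2. Non-Zenoness is hard with one clock per variable

A (nondeterministic) *branching program* $B$ over $p_1,\dots,p_n$ is an acyclic directed multigraph with distinct nodes $\mathit{in}$ and $\mathit{out}$, whose edges are labelled by literals or by $\top$. It *accepts* an assignment if some path from $\mathit{in}$ to $\mathit{out}$ has only true labels. It is *satisfiable* if it accepts some assignment. The size $|B|$ counts nodes, edges and variables. A CNF formula is a special case: put the clauses in series and the literals of each clause in parallel.

### Automaton $\mathcal A^{NZ}_B$

We represent "$p_i$ is true" by a reset of $x_i$. A zero-check can confirm that $x_i$ was reset, but no guard can confirm that it was not. We get around this by resetting exactly $w$ clocks. Finding $w$ other clocks at zero then proves that $x_i$ was left alone.

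For $0\le w\le n$ and $J\subseteq\{1,\dots,n\}$, a *$(w,J)$-selector* has states $(i,j)$ for $0\le i\le n$ and $0\le j\le w$, with entry $(0,0)$ and exit $(n,w)$. It has idle transitions $(i-1,j)\to(i,j)$, which carry no guard and no reset. For $i\in J$ and $j<w$, it also has a transition $(i-1,j)\to(i,j+1)$. This transition resets $x_i$ in a *resetting* selector, and has the guard $x_i\le0$ in a *checking* selector. Paths from entry to exit correspond to the subsets of $J$ of size $w$.

Fix $u\in\mathbb N$. The automaton $\mathcal A^{NZ}_B$ has clocks $x_1,\dots,x_n$, and all its states are accepting. Its initial state leads to a state $h$ under the guard $\bigwedge_i x_i\le u$. For each $w\in\{0,\dots,n\}$, a branch leaves $h$, crosses a resetting $(w,\{1,\dots,n\})$-selector, crosses a copy $B_w$ of $B$ from $\mathit{in}$ to $\mathit{out}$, and returns to $h$. In $B_w$:

- an edge labelled $\top$ is an idle transition;
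- an edge labelled $p_i$ has the guard $x_i\le0$;
- an edge labelled $\neg p_i$ is replaced by a fresh checking $(w,\{1,\dots,n\}\setminus\{i\})$-selector.

The pieces are joined by idle transitions. The total size is $O(n^3|B|)$.

**Lemma 2.1.** *$B$ is satisfiable iff $\mathcal A^{NZ}_B$ has a non-Zeno run.*

*Proof.* Identify an assignment with the set $I$ of indices of its true variables. Suppose that $B$ accepts $I$, and let $w=|I|$. Go to $h$ at once and repeat the following round. Wait one time unit in $h$. Then, without delay, reset the clocks indexed by $I$ and follow the accepting path in $B_w$. On an edge $\neg p_i$ we have $i\notin I$, so the checking selector can choose $I$. This run is non-Zeno.

Conversely, take a non-Zeno run and a position $a$ with $\delta_a>0$. Every cycle crosses a resetting selector, so there is a first position $b\ge a$ at which the run is at the exit of one. Let $I$ be the set chosen in this crossing, and let $w=|I|$. All resets at positions in $[a,b)$ belong to this crossing.

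The run next crosses $B_w$, which has no resets. All clocks are positive in $\hat v_a$, so every clock found at zero in $B_w$ has its index in $I$. An edge $p_i$ on the path therefore has $i\in I$. An edge $\neg p_i$ exhibits $w$ elements of $I$ other than $i$, so $i\notin I$. Hence $B$ accepts $I$. ∎

**Proposition 2.2.** *Fix a standard abstraction and $u\in\mathbb N$. Satisfiability of $B$ reduces in time $|B|\,n^{O(1)}$ to an instance of $\mathsf{NZP}^{\mathfrak a}$ with $Acc=Q$ and $n$ clocks, all with global bounds $L(x)=-\infty$ and $U(x)=u$.*

*Proof.* The automaton $\mathcal A^{NZ}_B$ has these bounds, and it remains to construct $G$. All its guards hold at $\mathbf 0$, so every set met in the construction contains $\mathbf 0$. On such a zone, $\mathsf{Extra}_{LU}$ erases all rows $i\neq0$, and row $0$ only says that clocks are nonnegative. By (1), each standard abstraction returns the set of all valuations. So $G$ is a copy of the reachable part of the transition graph of $\mathcal A^{NZ}_B$. ∎

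## 3. Finding non-Zeno runs with few guesses

Following [12], we attach to each node a set of clocks that may be checked for zero. We allow all subsets of the critical clocks, but only $|X|+1$ subsets of the others.

### 3.1 Reset orders

Associate a list $\mathrm{ord}(\pi)$ of all the clocks with each finite sequence $\pi$. The list $\mathrm{ord}(\epsilon)$ is arbitrary, and $\mathrm{ord}(\pi t)$ is obtained from $\mathrm{ord}(\pi)$ by moving the clocks of $\mathrm{Res}(t)$ to the front. By induction, every valuation in $Z_\pi$ is nondecreasing along $\mathrm{ord}(\pi)$.

Fix a spanning tree of $G$ rooted at the initial node. For a node $s$, let $\pi_s$ label the tree path to $s$, and put $\mathrm{ord}(s)=\mathrm{ord}(\pi_s)$. These lists are computed in time $O(|X||G|)$. A *prefix* of a list is the set of its first $j$ elements, for some $j\ge0$.

Other paths to $s$ may reset the clocks in a different order. The tree path nevertheless constrains all of them.

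**Lemma 3.1.** *Let $\pi$ be any sequence leading to $s=(q,V)$, and let $v\in Z_\pi$.*

1. *Among the clocks with $L_q(x),U_q(x)\ge0$, the set $\{x:v(x)=0\}$ coincides with a prefix of $\mathrm{ord}(s)$.*
2. *Among the clocks with $L_q(x),U_q(x)\ge1$, the set $\{x:v(x)<1\}$ coincides with a prefix of $\mathrm{ord}(s)$.*

*Proof.* Lemma 1.1 gives $Z_\pi\subseteq V\subseteq{\downarrow_q}Z_{\pi_s}$. So $v\preccurlyeq_qv'$ for some $v'\in Z_{\pi_s}$. The sets $\{x:v'(x)=0\}$ and $\{x:v'(x)<1\}$ are prefixes of $\mathrm{ord}(s)$. If $v(x)\neq v'(x)$, then by the definition of $\preccurlyeq_q$ both values exceed $\min(L_q(x),U_q(x))$. Both claims follow. ∎

### 3.2 The graph $H^{NZ}$

For $s=(q,V)$, let $\mathcal C(s)$ consist of the intersections of $W(q)\setminus K(q)$ with the prefixes of $\mathrm{ord}(s)$.

**Definition 3.2.** The nodes of $H^{NZ}$ are the pairs $(s,Y)$ with $s=(q,V)$ a node of $G$, $Y\subseteq W(q)$ and $Y\setminus K(q)\in\mathcal C(s)$. Two such nodes are joined by an edge $(s,Y)\xrightarrow{t}(s',Y')$ if $s\xrightarrow{t}s'=(q',V')$ in $G$ and
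$$\mathrm{Zero}(t)\subseteq Y,\qquad Y'\in\{\,\emptyset,\ (Y\cup\mathrm{Res}(t))\cap W(q')\,\}.$$

Call a nonempty closed walk in $H^{NZ}$ *good* if it visits an accepting node, visits a node with $Y=\emptyset$, and resets every clock that it bounds.

**Lemma 3.3.** *$\mathcal A$ has an accepting non-Zeno run iff $H^{NZ}$ has a good closed walk.*

*Proof.* Take such a run and let $s_0,s_1,\dots$ be its path in $G$. Put $Y_i=\{x\in W(q_i):\hat v_i(x)=0\}$. Non-critical watched clocks have both bounds at least $0$. So $(s_i,Y_i)$ is a node of $H^{NZ}$ by Lemma 3.1(1).

We have $\mathrm{Zero}(t_i)\subseteq Y_i$. If $\delta_{i+1}>0$, then $Y_{i+1}=\emptyset$. Otherwise (2) gives $Y_{i+1}=(Y_i\cup\mathrm{Res}(t_i))\cap W(q_{i+1})$. So these nodes form an infinite path. It visits accepting nodes and empty sets infinitely often, and every clock it bounds infinitely often is recurrent. A closed walk through exactly the edges that it uses infinitely often is good.

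Conversely, project a good closed walk to $G$, reach it from the initial node, and repeat it forever. The resulting sequence has an instance by Lemma 1.1. Along the repeated walk, $Y_{i+1}\subseteq Y_i\cup\mathrm{Res}(t_i)$ and $\mathrm{Zero}(t_i)\subseteq Y_i$. Hence every position with $Y_i=\emptyset$ is clear. Lemma 1.2(1) gives a non-Zeno instance, which is accepting. ∎

### 3.3 Complexity of $\mathsf{NZP}^{\mathfrak a}$

**Proposition 3.4.** *Theorem 1.4(1) holds for $\mathsf{NZP}^{\mathfrak a}$.*

*Proof.* The graph $H^{NZ}$ has size $O(2^k|X||G|)$. Store each family $\mathcal C(s)$ in a trie, and index the subsets of $K(q)$ by bit vectors. Each edge is then constructed in time $O(|X|)$.

To find a good walk we use the usual refinement of strongly connected components [7, 12]. In each component, delete the edges that bound a clock reset nowhere in that component. Recompute the components, and repeat until nothing is deleted. No edge of a good walk is ever deleted. At the end, a good walk exists iff some component with at least one edge contains an accepting node and a node with $Y=\emptyset$.

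Whenever a component loses edges, some clock stops being bounded anywhere in it. So there are at most $|X|+1$ rounds. Each costs $O(|X||H^{NZ}|)$, which gives the time bound.

For membership in NP we guess a closed walk in $G$, as in [10]. We require it to be nonempty, to visit an accepting node, to reset every clock it bounds, and to reset each clock before zero-checking it. By Lemmas 1.1 and 1.2, such a walk yields an accepting non-Zeno run. Conversely, such a run yields a walk of this kind between two sufficiently late and distant clear positions carrying the same node.

To shorten the walk, mark the first reset of each clock and one edge leaving an accepting node. Remove all cycles inside the unmarked segments. The requirements still hold, and the length is now $O(|X||G|)$. ∎

## 4. The cost of the Zenoness problem

In this section $W$, $K$ and $k$ refer to $\mathsf{ZP}$.

### 4.1 Reducing branching programs to $\mathsf{ZP}^{\mathfrak a}$

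By Lemma 1.2(2), resetting and lifting a clock eventually exclude each other on a Zeno run. They can therefore represent the two values of a variable.

Fix $\ell\ge1$ and $u\in\{-\infty,0\}$. The automaton $\mathcal A^Z_B$ has clocks $x_1,\dots,x_n$, and all its states are accepting. It starts with two consecutive transitions leading to the node $\mathit{in}$ of a copy of $B$. The first has the guard $\bigwedge_ix_i\le0$ if $u=0$, and is idle otherwise. The second has the guard $\bigwedge_ix_i\ge\ell$. In the copy of $B$:

- an edge labelled $\top$ is an idle transition;
- an edge labelled $p_i$ becomes a reset of $x_i$ into a fresh state, followed by a transition with the guard $x_i>0$;
- an edge labelled $\neg p_i$ has the guard $x_i\ge1$.

An idle transition leads from $\mathit{out}$ back to $\mathit{in}$. Every clock has global bounds $(\ell,u)$.

**Lemma 4.1.** *$B$ is satisfiable iff $\mathcal A^Z_B$ has a Zeno run.*

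*Proof.* Every path from the initial state has an instance: take $\delta_0=0$ and all later delays equal to $\ell$. An infinite path crosses $B$ infinitely often. A crossing both resets and lifts $x_i$ exactly when it uses both $p_i$ and $\neg p_i$.

By Lemma 1.2(2), every sufficiently late crossing of a Zeno run has consistent labels, so $B$ is satisfiable. By the same lemma, repeating a crossing with consistent labels gives a sequence with a Zeno instance. ∎

**Proposition 4.2.** *Fix $\ell\ge1$. Suppose that $\mathfrak a$ is standard and $u=-\infty$, or that $\mathfrak a=\mathfrak a_{LU}$ and $u=0$. Satisfiability of $B$ reduces in time $|B|\,n^{O(1)}$ to an instance of $\mathsf{ZP}^{\mathfrak a}$ with $Acc=Q$ and $n$ clocks, all with global bounds $(\ell,u)$.*

*Proof.* We show that $G$ has one explicitly known node for each reachable state of $\mathcal A^Z_B$.

Let $u=-\infty$. Then $\mathsf{Extra}_{LU}$ erases all columns $j\neq0$. Column $0$ is already trivial, since the zones being abstracted are closed under delays. By (1), every node carries the set of all valuations.

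Let $u=0$ and $\mathfrak a=\mathfrak a_{LU}$. Write $V_+$ for the set of valuations in which all clocks are positive. As $U(x)=0$, the conditions $v\preccurlyeq v'$ and $v(x)=0$ imply $v'(x)=0$. Also, $v\preccurlyeq v'$ holds whenever $v\in V_+$ and $v'\ge v$ pointwise. Therefore ${\downarrow}V=V_+$ for every nonempty $V\subseteq V_+$ that is closed under delays.

The first two states are each reached by a single path, and the guard $\bigwedge_ix_i\ge\ell$ leads to $(\mathit{in},V_+)$. From $V_+$, an idle transition or a guard $x_i\ge1$ gives $V_+$ again. A transition $t$ resetting $x_i$ gives the set ${\downarrow}\mathrm{Post}_t(V_+)$ at its fresh state. In this set all clocks other than $x_i$ are positive, so the following guard $x_i>0$ restores $V_+$. ∎

### 4.2 The clocks below one

The algorithm will track the watched clocks whose value is below $1$. For the extrapolations, clocks with $U_q(x)=0$ are not critical, and Lemma 3.1 does not cover them. We handle them using the order constraints that the matrices retain.

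**Lemma 4.3.** *In time $O(|X|^3|G|)$ one can compute, for all nodes $s=(q,V)$, a family $\mathcal D(s)$ of at most $|X|+1$ subsets of $W(q)\setminus K(q)$ with the following property. If $\pi$ leads to $s$ and $v\in Z_\pi$, then*
$$\{x\in W(q)\setminus K(q):v(x)<1\}\in\mathcal D(s).$$

*Proof.* Put $N=W(q)\setminus K(q)$. If $\mathfrak a$ is not one of the extrapolations, the clocks of $N$ have both bounds at least $1$. By Lemma 3.1(2), we can take the intersections of $N$ with the prefixes of $\mathrm{ord}(s)$.

Now let $\mathfrak a$ be an extrapolation. The clocks of $N$ have $L_q(x)\ge1$ and $U_q(x)\ge0$. Let $\mathcal D(s)$ consist of $\emptyset$ and the sets
$$D_y=\{x\in N: V\text{ entails }x\le y\},\qquad y\in N.$$
They can be read off the canonical matrix of $V$. We first prove the following for distinct clocks $x,y$ and any state $r$.

> (∗) Suppose that a zone $Z$ entails $x\le y$ and contains a valuation with $x<1$ and $y<1$. If $L_r(x)\ge0$ and $U_r(y)\ge0$, then $\mathfrak a_r(Z)$ entails $x\le y$.

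In the canonical matrix of $Z$ we have $c_{xy}\le0\le L_r(x)$. The integers $-c_{0x}$ and $-c_{0y}$ lie in $[0,1)$, so both are $0$. Thus $\mathsf{Extra}^+_{LU}$ keeps the entry for $x-y$. The operator $\mathsf{Extra}_{LU}$ keeps it or replaces it by $x-y<-U_r(y)$, which also entails $x\le y$. This proves (∗).

Let $S=\{x\in N:v(x)<1\}$ be nonempty, and let $y$ be its last element in $\mathrm{ord}(\pi)$. We show that $S=D_y$. Since $v\in V$, we have $D_y\subseteq S$.

For the other inclusion, take $x\in S\setminus\{y\}$. Consider the point of $\pi$ just after the last reset of $x$, or the start of $\pi$ if $x$ is never reset. The zone to be abstracted at that point entails $x\le y$. As $x$ precedes $y$ in $\mathrm{ord}(\pi)$, neither clock is reset afterwards. From that point on, therefore:

- every $\mathrm{Post}$ operation preserves $x\le y$;
- every state $r$ has $L_r(x)\ge L_q(x)\ge1$ and $U_r(y)\ge U_q(y)\ge0$;
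- every zone to be abstracted contains a valuation with $x<1$ and $y<1$, taken from a run along $\pi$ that reaches $v$ after a final delay.

Applying (∗) at each step shows that $V$ entails $x\le y$. So $x\in D_y$. ∎

### 4.3 Finding Zeno runs

**Definition 4.4.** The nodes of $H^Z$ are the pairs $(s,Y)$ with $s=(q,V)$ a node of $G$, $Y\subseteq W(q)$ and $Y\setminus K(q)\in\mathcal D(s)$. Two such nodes are joined by an edge $(s,Y)\xrightarrow{t}(s',Y')$ if $s\xrightarrow{t}s'=(q',V')$ in $G$ and
$$\mathrm{Lift}(t)\cap Y=\emptyset,\qquad Y'=(Y\cup\mathrm{Res}(t))\cap W(q').$$

**Lemma 4.5.** *$\mathcal A$ has an accepting Zeno run iff $H^Z$ has a cycle through an accepting node.*

*Proof.* Take an accepting Zeno run, with path $s_0,s_1,\dots$ in $G$. Its recurrent clocks tend to $0$, and its other clocks are eventually nondecreasing. So there is a set $F$ such that, for all large $i$,
$$\{x:\hat v_i(x)<1\}=F,\qquad\mathrm{Res}(t_i)\subseteq F,\qquad\mathrm{Lift}(t_i)\cap F=\emptyset.\tag{3}$$
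For these $i$, the pairs $(s_i,F\cap W(q_i))$ are nodes of $H^Z$ by Lemma 4.3. By (2) and (3), they form a path. This path repeats an accepting node.

Conversely, repeat a cycle through an accepting node forever. Suppose that it both resets and lifts a clock $x$. Then $x$ is reset at some position $i$ and lifted at some $j>i$, with no reset strictly between them. So $x$ is watched at $q_{i+1},\dots,q_j$, and hence belongs to $Y_{i+1},\dots,Y_j$. This contradicts $\mathrm{Lift}(t_j)\cap Y_j=\emptyset$.

The projection of the cycle is reachable in $G$. Lemmas 1.1 and 1.2(2) now give an accepting Zeno run. ∎

**Proposition 4.6.** *Theorem 1.4(1) holds for $\mathsf{ZP}^{\mathfrak a}$.*

*Proof.* The graph $H^Z$ has size $O(2^k|X||G|)$ and is built as in Proposition 3.4. One computation of strongly connected components tests the condition of Lemma 4.5.

For membership in NP, guess a simple cycle of $G$ through an accepting node on which no clock is both reset and lifted. By Lemmas 1.1 and 1.2(2), it exists iff the answer is positive. ∎

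### 4.4 Optimality of the base

*Proof of Theorem 1.4.* Part (1) is given by Propositions 3.4 and 4.6. For part (2), Propositions 2.2 and 4.2 reduce satisfiability of branching programs to each problem, with $k\le n$. This gives NP-hardness. An algorithm with the stated running time would decide satisfiability in time $(2-\varepsilon)^n|B|^{O(1)}$. For fixed $d$, a $d$-CNF formula without repeated clauses has size polynomial in $n$. So $d$-CNF satisfiability would be decidable in time $O((2-\varepsilon/2)^n)$ for every $d$, contrary to SETH. ∎

The reductions only require that branching programs be hard, which is a weaker assumption than SETH. For Zenoness this assumption is also necessary.

**Theorem 4.7.** *Let $\mathfrak a$ be standard. Then $\mathsf{ZP}^{\mathfrak a}$ is solvable in time $(2-\varepsilon)^k(|\mathcal A|+|G|)^{O(1)}$ iff satisfiability of branching programs is decidable in time $(2-\varepsilon)^n|B|^{O(1)}$.*

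*Proof.* In view of Proposition 4.2, it suffices to reduce $\mathsf{ZP}^{\mathfrak a}$ in polynomial time to a program with $k$ variables. At each state, number the critical clocks from $1$. For an accepting node $s=(q,V)$, a set $D\in\mathcal D(s)$ and an assignment $\alpha$, let $O(s,D,\alpha)$ consist of:

- the clocks of $W(q)\setminus(K(q)\cup D)$;
- the $i$-th clock of $K(q)$, for each $i\le|K(q)|$ such that $\alpha$ makes $p_i$ true.

We claim that there is an accepting Zeno run iff, for some $O=O(s,D,\alpha)$, there is a cycle of $G$ through $s$ all of whose transitions satisfy
$$\mathrm{Res}(t)\cap O=\emptyset,\qquad\mathrm{Lift}(t)\subseteq O.\tag{4}$$

Such a cycle gives a run by Lemmas 1.1 and 1.2(2). Conversely, take a run and a position $i$ from which (3) holds, such that $s_i$ is accepting and is visited again. By Lemma 4.3, the set $O=W(q_i)\setminus F$ has the required form. From $i$ on, reset clocks lie in $F$, and so not in $O$. A clock lifted from $i$ on lies outside $F$, so it is never reset from $i$ on. It is therefore watched at $q_i$ and belongs to $O$. This proves the claim.

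For fixed $s$ and $D$, condition (4) on a transition is either false or a conjunction of at most $2k$ literals. Unroll $G$ from $s$ for $|G|$ steps. Delete each edge with a false condition, and replace each other edge by a chain testing its literals. Connect every copy of $s$ except the starting one to $\mathit{out}$. Finally, put the programs for all pairs $(s,D)$ in parallel. ∎

## 5. Discussion on LU-abstractions

### 5.1 A classification by bounds

Call the pair $(L(x),U(x))$ of global bounds the *type* of $x$. The following table defines the *hard* types.

| | $\mathsf{Extra}_{LU}$ and $\mathsf{Extra}^+_{LU}$ | $\mathfrak a_{LU}$ |
|---|---|---|
| $\mathsf{NZP}$ | $(-\infty,u)$ with $u\ge0$ | $(-\infty,u)$ with $u\ge0$ |
| $\mathsf{ZP}$ | $(\ell,-\infty)$ with $\ell\ge1$ | $(\ell,-\infty)$ and $(\ell,0)$ with $\ell\ge1$ |

**Theorem 5.1.** *Fix a standard abstraction with global bounds, one of the two problems, and a set $\mathcal T$ of types. On the automata whose clocks all have types in $\mathcal T$, the problem is NP-complete if $\mathcal T$ contains a hard type. Otherwise it is solvable in polynomial time.*

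*Proof.* Every critical clock has a hard type. So if $\mathcal T$ contains none, then $k=0$ and Theorem 1.4(1) applies. Propositions 2.2 and 4.2 give NP-hardness using clocks of any single hard type. ∎

In particular, on automata whose clocks all have type $(1,0)$, Zenoness is polynomial for both extrapolations and NP-complete for $\mathfrak a_{LU}$.

### 5.2 The weak bounds

The weak bound $\bar L$ of [10] raises $L(x)$ from $-\infty$ to $0$ for zero-checked clocks. The weak bound $\bar U$ raises $U(x)$ from $-\infty$ to $1$ when $L(x)\ge1$. With the extrapolations, each gives $k=0$ for the corresponding problem, as does replacing both bounds by their maximum. The polynomial results of [10] for these abstractions are thus the case $k=0$ of Theorem 1.4.

The argument for $\bar U$ in [10] is that extrapolation preserves $x\ge1$. This omits the case $U(x)=0$, in which $x\ge1$ becomes $x>0$. Lemma 4.3 shows that the polynomial bound is true in this case as well. For $\mathfrak a_{LU}$ the case matters: $\bar U$ leaves the type $(1,0)$ unchanged, so Zenoness remains NP-complete. Raising $U(x)$ to at least $1$ for every lifted clock makes it polynomial.

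### 5.3 Simulations defined by guards

Gastin, Mukherjee and Srivathsan [8] introduced a preorder that is coarser than the LU-preorder. On diagonal-free automata it is defined as follows. Let $\Gamma(q)$ be the set of atoms that can be met on a path from $q$ before their clock is reset. Put $v\sqsubseteq_qv'$ if, for all $\varphi\in\Gamma(q)$ and $\delta\ge0$, $v+\delta\models\varphi$ implies $v'+\delta\models\varphi$.

**Proposition 5.2.** *Both parts of Theorem 1.4 hold when $G$ is built with the downward closure for $\sqsubseteq_q$. Here a watched clock $x$ counts as critical at $q$:*

- *for $\mathsf{NZP}$, if $\Gamma(q)$ has no lower-bound atom on $x$ other than $x\ge0$;*
- *for $\mathsf{ZP}$, if $\Gamma(q)$ has no upper-bound atom on $x$ with a positive constant.*

*Proof.* The simulation property used in Lemma 1.1 is immediate from the definition of $\Gamma$. The only other use of the preorder in the algorithms is in Lemma 3.1. So let $v\sqsubseteq_qv'$, and let $x$ be watched and not critical.

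For $\mathsf{NZP}$ we need $v(x)=0$ iff $v'(x)=0$. The atom $x\le0$ belongs to $\Gamma(q)$ and gives one direction. Suppose that $v'(x)=0<v(x)$. An atom $x>c$ contradicts $v\sqsubseteq_qv'$ at $\delta=c$. An atom $x\ge c$ with $c\ge1$ contradicts it at $\delta=\max(0,c-v(x))$.

For $\mathsf{ZP}$ we need $v(x)<1$ iff $v'(x)<1$. The set $\Gamma(q)$ has both a lower-bound and an upper-bound atom on $x$ with positive constants. Suppose that exactly one of $v(x),v'(x)$ is below $1$. Then for any $c\ge1$, some delay places $c$ strictly between the two values. One of the two atoms now contradicts $v\sqsubseteq_qv'$.

For the lower bounds, note that $\sqsubseteq_q$ contains the LU-preorder for the global bounds. So in $\mathcal A^{NZ}_B$, and in $\mathcal A^Z_B$ with $u=-\infty$, every node still carries the set of all valuations. ∎

## 6. An unconditional bound on refinements of the zone graph

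A common way to treat divergence is to refine the zone graph until a Büchi or Streett condition identifies the desired paths. For this approach, exponential growth can be proved without any hypothesis.

Let $\mathcal E^{NZ}_n$ and $\mathcal E^Z_n$ have one state and clocks $x_1,\dots,x_n$. For each $i$ they have a loop $r_i$ resetting $x_i$, and a loop $c_i$ whose guard is $x_i\le0$ in $\mathcal E^{NZ}_n$ and $x_i\ge1$ in $\mathcal E^Z_n$. Every sequence has an instance, with zero delays in the first automaton and unit delays in the second. With global bounds, $k=n$ for the corresponding problem. As in Propositions 2.2 and 4.2, each standard abstraction gives a graph with one node.

**Theorem 6.1.** *A nondeterministic Büchi or Streett automaton accepting exactly the transition sequences of $\mathcal E^Z_n$ that have a Zeno instance has at least $2^n$ states. One accepting exactly those of $\mathcal E^{NZ}_n$ that have a non-Zeno instance has at least $\binom n{\lceil n/2\rceil}\ge2^n/(n+1)$ states.*

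*Proof.* We use a fooling-set argument. For $I\subseteq\{1,\dots,n\}$, let $r_I$ and $c_I$ list the corresponding loops in increasing order of index. In the Zeno case, put $w_I=c_{\bar I}\,r_I$ for all $I$, where $\bar I$ is the complement of $I$. In the non-Zeno case, put $w_I=c_I\,r_I$ for the sets of size $\lceil n/2\rceil$. By Lemma 1.2, each word $w_I^\omega$ must be accepted.

Fix an accepting computation on $w_I^\omega$, and a state $z_I$ occurring infinitely often between two copies of $w_I$. The computation contains a loop on $z_I$ that reads a positive power of $w_I$ and uses exactly the transitions taken infinitely often.

Suppose that $z_I=z_J$ with $I\ne J$. Reach this state and alternate the two loops forever. This computation is accepting, because Büchi and Streett conditions are preserved under the union of two accepting loops.

In the Zeno case, a clock indexed by the symmetric difference of $I$ and $J$ is both reset and lifted infinitely often. This contradicts Lemma 1.2(2).

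In the non-Zeno case, choose $j\in J\setminus I$. The loop for $I$ never resets $x_j$, and the loop for $J$ zero-checks it before any reset. So no position in a loop for $I$ is clear. By symmetry, no position in a loop for $J$ is clear either. This contradicts Lemma 1.2(1).

The states $z_I$ are therefore pairwise distinct. ∎

On these examples our graphs $H^{NZ}$ and $H^Z$ have $2^n$ nodes, while the extrapolations with weak bounds give at least $n!$. Indeed, when all bounds are nonnegative, the zones reached by resets alone are left unchanged. They include the zones $0\le x_{i_1}\le\dots\le x_{i_n}$ for all orderings of the clocks.

## 7. Conclusion

For diagonal-free automata given with an LU-abstract zone graph, detecting Zeno or non-Zeno runs costs at most a factor of two per critical clock, and all other clocks contribute polynomially. Under SETH this factor is optimal for the standard abstractions. The results cover state-dependent bounds and the non-convex case left open in [10], where one more family of clock types becomes hard.

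Two questions remain. Trying all assignments in Theorem 4.7 solves Zenoness in polynomial space and in time $2^k$ times a polynomial, and we do not know whether the same is possible for non-Zenoness. It would also be useful to find the right notion of critical clock for guards that compare two clocks.
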